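# The Inverse Norm Weighted Maxsum Test in Dimension exp(o(n))

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Zhao and Feng (2025) combine a max-type and a sum-type weighted spatial-sign statistic for the one-sample location problem. Their test rests on the asymptotic independence of the two statistics, obtained under conditions that restrict the dimension $p$ to a power of the sample size $n$. We show that for the inverse norm weight and elliptical data, the joint normal–Gumbel limit holds whenever $\log p=o(n)$, once the maximum is put on a logarithmic scale. For all power weights and a general symmetric model, it holds whenever $\log p=o(n^{1/2})$, and it extends to local alternatives with arbitrary support. The limits at $\log p\asymp n^{1/2}$ show that this second range is sharp, and that only the inverse norm weight keeps the null limit free of the radial distribution there. The estimators are constructed rather than assumed to exist.

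## 1 Introduction

Hotelling's test is undefined when the dimension exceeds the sample size, and its mean-based replacements are sensitive to heavy tails. Spatial signs address both problems. Feng and Sun (2016) gave a scale-invariant sum-type sign test. Feng, Liu and Ma (2021) increased its power by weighting each sign by the inverse norm of the observation.

Sum-type tests suit dense alternatives and max-type tests suit sparse ones. Feng, Jiang, Li and Liu (2024) justified combining them by proving asymptotic independence for Gaussian vectors. Liu, Feng and Wang (2024) treated spatial signs. Yan, Zhao and Feng (2025, Theorem 7), hereafter YZF, treated the weights $w(r)=r^m$, $m\le1$; see also Feng (2026).

These results for spatial signs concern polynomial dimension. The assumptions of YZF give $\operatorname{tr}\mathbf R^2\lesssim p^{2-\delta}$ and $p^2\lesssim n^2\operatorname{tr}\mathbf R^2$, where $\mathbf R$ is the shape matrix. Hence $p=O(n^{2/\delta})$, and $p=O(n^2)$ if $\mathbf R$ has bounded spectrum. Zhao, Zhang and Feng (2026) obtain joint limits for a differently standardized spatial median under ellipticity, bounded spectrum and $p^{1/2}\log p=o(n)$.

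More is known for sample means. Das and Lahiri (2021) identified $\log p=o(n^{1/2})$ as the range of Gaussian approximation for symmetric independent coordinates. This range was extended to a pairwise correlation gap in arXiv:2612.39623, and to self-normalized sums under smoothness conditions in arXiv:2612.33613. Shu and Zhu (2027) approximate leave-out standardized U-statistics jointly with a maximum, for $\log p$ up to nearly $n^{1/3}$.

We show that the inverse norm statistics pass the $n^{1/2}$ barrier and reach $\log p=o(n)$ under ellipticity (Theorem 3). The reason is that with this weight each coordinate behaves like a Student statistic, whatever the radial law. For general weights and models we obtain the sharp range, together with the joint law under alternatives (Theorems 2 and 4). The main difficulty is that the location, the $p$ scales and the $n$ weights are estimated jointly. We handle it by a contraction argument for the $n$ radii.

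Section 2 treats the estimator and the max-type statistic, and Section 3 gives the joint limits. Section 4 concludes, and the proofs are in the Appendix.

*Notations.* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $U(x)=x/\|x\|$. Products and powers of vectors are entrywise. We write $\ell=\log n$, $L=\log(np)$ and $c_p=2\log p-\log\log p$. The standard normal distribution function is $\Phi$, and $F(y)=\exp(-\pi^{-1/2}e^{-y/2})$.

## 2 Max-type test

We test $H_0:\theta=0$ from i.i.d. observations
$$X_i=\theta+v_i\Gamma W_i\in\mathbb R^p .$$
Let $\mathbf D=\operatorname{diag}(\Gamma\Gamma^\top)$ and $\mathbf R=\mathbf D^{-1/2}\Gamma\Gamma^\top\mathbf D^{-1/2}=(\sigma_{jl})$. Put $f=\|\mathbf R\|_F$, $\tau=f/p$ and $\nu_k=\mathbb Ev_1^k$. Fix $m\le1$. All distributions may depend on $n$, but the constant $K$ below does not.

**Assumption 1.** $W_1\overset d=-W_1$, $\mathbb EW_1W_1^\top=\mathbf I$, and $\|W_1^\top AW_1-\operatorname{tr}A\|_{L^r}\le Kr^2\|A\|_F$ for all symmetric $A$ and $r\ge1$.

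**Assumption 2.** $v_i>0$ is independent of $W_i$, $\nu_{4m}+\nu_{-4}\le K$, and $\nu_{-1}\ge1/K$.

**Assumption 3.** $\tau L^8\to0$.

We speak of the *elliptical case* when $W_i$ is standard normal or uniform on the sphere of radius $\sqrt p$.

**Remark 1.** Assumption 1 holds for the independent symmetric sub-exponential components used by YZF, by (T1) in the Appendix. It holds on the sphere by Jensen's inequality from the normal case. Assumption 2 uses some of their moment conditions. For $m=-1$ it needs $\nu_{-4}$ where they need $\nu_{-6}$. Their Assumption 6 gives $\tau\lesssim p^{-1/2}+n^{-1/2}$, so their conditions imply Assumption 3 when $p/\log^{16}n\to\infty$.

In two minor respects we are less general than YZF. We exclude $p=O(\log^{16}n)$, and we take $v_i$ independent of $W_i$ rather than only of its direction. The spherical choice of $W_i$ still covers elliptical laws that are not normal mixtures.

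### 2.1 Bahadur representation

With $\hat\epsilon_i=\hat{\mathbf D}^{-1/2}(X_i-\hat\theta)$ and $\hat{\mathbf D}$ diagonal, the estimators of YZF solve
$$\sum_i\|\hat\epsilon_i\|^mU(\hat\epsilon_i)=0,\qquad \frac pn\operatorname{diag}\sum_iU(\hat\epsilon_i)U(\hat\epsilon_i)^\top=\mathbf I. \tag{1}$$
These equations leave a scalar factor in $\hat{\mathbf D}$ free, which we fix by $\det\hat{\mathbf D}=\det\mathbf D$. The tests below do not depend on this value. Let $R_i$ and $U_i$ be the norm and the spatial sign of $\mathbf D^{-1/2}(X_i-\theta)$.

**Theorem 1.** Let Assumptions 1–3 hold, and suppose that
$$\log p=O(n^{1/2}),\quad\text{or that the case is elliptical and }\log p=o(n). \tag{2}$$
Then (1) has a solution with probability tending to one. If $\log p=O(n^{1/2})$, this solution satisfies
$$n^{1/2}\hat{\mathbf D}^{-1/2}(\hat\theta-\theta)=\frac{n^{-1/2}}{p^{(m-1)/2}\nu_{m-1}}\sum_iR_i^mU_i+C_n,\qquad \|C_n\|_\infty=O_p\Big(\frac L{\sqrt n}+\frac{L^{5/2}}n+\tau L^7\Big).$$

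Under the assumptions of YZF, this remainder is $n^{-1/2}+p^{-1/2}$ up to logarithms. Their bound is at best $n^{-1/4}+p^{-1/6}$.

**Remark 2.** We always use the root constructed in Lemma 1. If (1) is uniquely solvable, as YZF assume, it is their estimator. It can also be computed without that assumption. Suppose that no $X_{ij}$ vanishes, $n\|\mathbf D^{-1/2}\theta\|^2=O(f)$ and $n\|\mathbf D^{-1/2}\theta\|_\infty^2=O(L)$. This includes $H_0$. Start from location $0$ and the solution of the second equation of (1) at that location, and iterate
$$r_i\leftarrow\|\hat\epsilon_i\|,\qquad \hat\theta\leftarrow\frac{\sum_i r_i^{m-1}X_i}{\sum_i r_i^{m-1}},\qquad \hat{\mathbf D}_{jj}\leftarrow\frac pn\sum_i\frac{(X_{ij}-\hat\theta_j)^2}{r_i^2}.$$
With probability tending to one, the iterates converge to our root, up to the scalar factor.

### 2.2 Weighted max-type test procedure

Let $\hat\zeta_k=n^{-1}\sum_i\|\hat\epsilon_i\|^k$ and $\Xi=np\,\|\hat{\mathbf D}^{-1/2}\hat\theta\|_\infty^2\,\hat\zeta_{m-1}^2/\hat\zeta_{2m}$. Define
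$$T_{MAX}^{(m)}=(1-n^{-1/2})\,\Xi-c_p,\qquad T_{LOG}^{(m)}=n\log(1+\Xi/n)-c_p .$$
The first is the statistic of YZF. The second applies the classical normalizing transformation for Student's $t$ (Wallace, 1959). It is an increasing function of the first, so only the critical value changes.

**Assumption 4.** (i) $\max_{j\ne l}|\sigma_{jl}|\le\varrho$ for a fixed $\varrho<1$. (ii) $\operatorname{tr}\mathbf R^4=o(f^4)$, or equivalently $\|\mathbf R\|=o(f)$.

**Assumption 5.** For some $\delta_p=o(1/\log p)$, all but $o(p)$ rows of $\mathbf R$ have at most $p^{o(1)}$ entries with $|\sigma_{jl}|\ge\delta_p$.

Together these are Assumptions 7 and 9(i) of YZF. Let $G\sim N(0,\mathbf R)$. Under Assumptions 4(i) and 5, $\mathbb P(\|G\|_\infty^2-c_p\le y)\to F(y)$ (Feng, Jiang, Li and Liu, 2024, Theorem 2).

## 3 Weighted maxsum test

### 3.1 The sum-type statistic

Let $\tilde{\mathbf D}_{ik}$ solve (1) with $m=0$ and without observations $i$ and $k$. Set $h_{ik}=\|x_i\|^{m-1}\|x_k\|^{m-1}x_i^\top x_k$, where $x_i=\tilde{\mathbf D}_{ik}^{-1/2}X_i$ and $x_k=\tilde{\mathbf D}_{ik}^{-1/2}X_k$. The sum-type statistic of YZF, its scale, and an estimator of that scale are given by
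$$T_{SUM}^{(m)}=\frac{\sum_{i\ne k}h_{ik}}{n(n-1)},\qquad \sigma_n=\frac{\sqrt2\,p^{m-1}\nu_{2m}f}{n},\qquad \hat\sigma_n^2=\frac{2\sum_{i\ne k}h_{ik}^2}{n^2(n-1)^2}.$$
Here $p^m\nu_{2m}$ replaces their $\mathbb ER_1^{2m}$, to which it is asymptotically equivalent under their conditions. All results below also hold with $\hat\sigma_n$ in place of $\sigma_n$.

### 3.2 Joint limits

Put $\mu=\sqrt n\,\nu_{m-1}\nu_{2m}^{-1/2}\mathbf D^{-1/2}\theta$. We consider $H_0$ and the local alternatives
$$\|\mu\|^2=O(f),\qquad \log^2p\cdot\max_{j:\theta_j\neq0}(\mathbf R^3)_{jj}=o(f^2). \tag{3}$$
The second condition holds for every $\theta$ if $\|\mathbf R\|\log p=o(f)$, and so under Assumption 11 of YZF. Their bound on the number of nonzero coordinates is not needed.

**Theorem 2.** Under Assumptions 1–4, (3) and $\log p=o(n^{1/2})$, for all $x,y$,
$$\mathbb P\Big(\frac{T^{(m)}_{SUM}}{\sigma_n}\le x,\ T^{(m)}_{MAX}\le y\Big)-\Phi\Big(x-\frac{\|\mu\|^2}{\sqrt2f}\Big)\,\mathbb P\big(\|G+\mu\|_\infty^2-c_p\le y\big)\to0.$$
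The same holds with $T^{(m)}_{LOG}$. Under $H_0$ and Assumption 5, the joint limit is $\Phi(x)F(y)$.

For the inverse norm weight the range is much larger.

**Theorem 3.** In the elliptical case, under $H_0$, Assumptions 2–5 with $m=-1$, and $\log p=o(n)$,
$$\mathbb P\big(T^{(-1)}_{SUM}/\sigma_n\le x,\ T^{(-1)}_{LOG}\le y\big)\to\Phi(x)F(y).$$

The next theorem shows that the weight, the ellipticity and the logarithm are all needed for this. Let $\mathrm{ARE}_m=\nu_{-2}\nu_{2m}/\nu_{m-1}^2$. By the Cauchy–Schwarz inequality $\mathrm{ARE}_m\ge1$, with equality only if $m=-1$ or $v_1$ is constant.

**Theorem 4.** Let $H_0$ and Assumptions 1–5 hold, and let $\log p/\sqrt n\to c\in(0,\infty)$.

(i) In the elliptical case, with a fixed law of $v_1$,
$$\mathbb P\big(T^{(m)}_{SUM}/\sigma_n\le x,\ T^{(m)}_{LOG}\le y\big)\to\Phi(x)\,F\big(y+4c^2(\mathrm{ARE}_m-1)\big).$$

(ii) If $\Gamma=\mathbf I$, $v_i=1$ and the $W_{ij}$ are independent random signs, then $\mathbb P(T^{(m)}_{LOG}\le y)\to F(y-4c^2/3)$.

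In both cases, $T_{MAX}^{(m)}=T_{LOG}^{(m)}+2c^2-2c+o_p(1)$.

Comparing (ii) with the normal case of (i) shows that no distribution-free recentering extends Theorem 2 to $\log p\asymp n^{1/2}$.

Finally, combine the $p$-values $1-\Phi(T_{SUM}^{(m)}/\hat\sigma_n)$ and $1-F(T_{LOG}^{(m)})$ by the Cauchy method (Liu and Xie, 2020). The resulting test has the nominal asymptotic size under the null conditions of Theorem 2 or Theorem 3.

Theorem 2 also shows that $m=-1$ maximizes its asymptotic power at every alternative satisfying (3). Indeed, $\mu$ depends on $m$ only through the factor $\mathrm{ARE}_m^{-1/2}$. The two independent approximating variables increase stochastically with this factor, the maximum by Anderson's inequality. The rejection region is increasing in both.

## 4 Conclusion

Besides its efficiency, the inverse norm weight has a second distinguishing property. Among power weights, it alone keeps the null limit of the maxsum test valid for all the radial laws considered here when $\log p=o(n)$. We have not treated $\log p\gtrsim n$, alternatives beyond $\log p=o(n^{1/2})$, or global uniqueness in (1).

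## 5 Appendix

By equivariance, take $\mathbf D=\mathbf I$. Put
$$Y_i=\Gamma W_i,\quad a_i=v_i^m,\quad u_i=1/v_i,\quad b_i=a_iu_i,\quad \gamma=(1-m)/2,\quad \alpha=a/\|a\|.$$
Assumption 2 and the Paley–Zygmund inequality give $\nu_{2m},\nu_{m-1},\nu_{-2}\asymp1$.

We condition throughout on radii such that $\sum_i(a_i^4+u_i^4)\le K'n$ and the averages of $a_i^2,b_i,u_i^2$ are within $K'/\sqrt n$ of their means. This event has probability at least $1-C/K'$. Constants may depend on $K'$, and we let $K'\to\infty$ last. In particular, $a_i,u_i\lesssim n^{1/4}$, $\sum_i\alpha_i^4\lesssim1/n$ and $\sum_iu_i\asymp n$.

Let $Y$ be the matrix with rows $Y_i$ and columns $Y_{\cdot j}$. Let $H=(Y_{ij}^2-1)$, with rows $H_i$, and let $Y_c=\operatorname{diag}(c)Y$. Define
$$Z=Y^\top\alpha,\quad \hat s_j^2=\frac{\|Y_{\cdot j}\|^2}n,\quad Q=\frac{\sum_{i\ne k}\alpha_i\alpha_kY_i^\top Y_k}{\sqrt2f},\quad Q_G=\frac{\|G\|^2-p}{\sqrt2f},$$
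$$B_j=1+\frac{\|Y_{\cdot j}^2\|+\|aY_{\cdot j}\|+\|uY_{\cdot j}\|}{\sqrt n},\quad \eta^2=n^{-1/2}+\ell^4\tau,\quad \kappa=\eta+\sqrt{L/n},\quad \varepsilon=\ell^6(\tau+1/n).$$
Then $\mathbb EB_j^2\lesssim1$, and $\eta\ell,\kappa,\varepsilon\to0$. For Gaussian rows, $Q=Q_G+o_p(1)$ with $G=Z$.

Assumption 1 gives $\|x^\top W_1\|_{L^r}\lesssim r\|x\|$. It also gives, for $i\neq k$ and $e\in\mathbb R^p$,
$$\|Y_i^\top\operatorname{diag}(e)Y_k\|_{L^r}+\|H_i^\top e\|_{L^r}\lesssim r^2\|\Gamma^\top\operatorname{diag}(e)\Gamma\|_F\le r^2\Big(\sum_j(\mathbf R^2)_{jj}e_j^2\Big)^{1/2}. \tag{4}$$

**Fixed-point form.** Let $\mathcal T=\{t\in[\frac12,\frac32]^n:\sum_it_i=n\}$. For $t\in\mathcal T$ and $\vartheta\in\mathbb R^p$, put $\psi=Y_u^\top t/n$, $\bar u=n^{-1}\sum_it_iu_i^2$, and
$$s_j^2=\frac1n\sum_it_i(Y_{ij}-u_i\vartheta_j)^2=1+\frac{(H^\top t)_j}n-2\vartheta_j\psi_j+\bar u\vartheta_j^2,\qquad \lambda_j=s_j^{-2}. \tag{5}$$
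Next put $\rho_i=p^{-1}\sum_j\lambda_j(Y_{ij}-u_i\vartheta_j)^2$, that is,
$$p\rho=(H+\mathbf 1\mathbf 1^\top)\lambda-2Y_u(\lambda\vartheta)+u^2\sum_j\lambda_j\vartheta_j^2. \tag{6}$$
Let $\mathcal F(t,\vartheta)$ be the vector $(1/\rho_i)$ rescaled to have sum $n$. Near $\mathbf 1$, this is a Lipschitz function of $\rho$ in the Euclidean norm, uniformly in $n$. Finally, let
$$\vartheta(t)=Y_a^\top t^\gamma\Big/\sum_ib_it_i^\gamma,\qquad \mathcal G(t)=\mathcal F(t,\vartheta(t)).$$

The identity $\sum_it_i\rho_i=n$ always holds, so a fixed point $\hat t$ of $\mathcal G$ has $\hat t_i\rho_i=1$. Then $\hat\theta=\theta+\vartheta(\hat t)$ and $\hat{\mathbf D}=\operatorname{diag}(s_j^2)$ have $\|\hat\epsilon_i\|^2=pv_i^2/\hat t_i$, and they solve (1). Moreover, with $s_j$ evaluated at $(t,\vartheta(t))$,
$$\Xi=\max_jT_j(\hat t)^2,\qquad T_j(t)=\frac{\sum_ia_it_i^\gamma Y_{ij}+\theta_j\sum_ib_it_i^\gamma}{s_j\,(\sum_ia_i^2t_i^{-m})^{1/2}}. \tag{7}$$

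### 5.1 The lemmas to be used

We quote three results.

- **(T1)** For independent centered $\xi_i$ with bounded $\psi_1$ norms and symmetric $A$, $\|\xi^\top A\xi-\mathbb E\xi^\top A\xi\|_{L^r}\lesssim\sqrt r\|A\|_F+r^2\|A\|$ (Götze, Sambale and Sinulis, 2021, Proposition 1.1).
- **(T2)** For independent random signs $\epsilon_i$, fixed vectors $y_i$, $|c_i|\le1$, $r\ge1$ and any norm, $\mathbb E\|\sum\epsilon_ic_iy_i\|^r\le\mathbb E\|\sum\epsilon_iy_i\|^r$ (Ledoux and Talagrand, 1991, Theorem 4.4).
- **(T3)** If $\xi_1,\dots,\xi_d$, $d\ge 2$, are jointly Gaussian with unit variances and arbitrary means, then $\mathbb P(|\max_k\xi_k|\le h)\lesssim h\sqrt{\log d}$ (Nazarov's inequality; Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1).

Lemmas 1–3 assume Assumptions 1–3 and (2). The symbol $\Delta$ denotes the difference between the values at two arguments.

**Lemma 1.** On an event $\mathcal E$ of probability $1-O(n^{-10})$, the following hold.

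(i) $\mathcal F(\cdot,0)$ has a unique fixed point $t^0\in\mathcal T$. It is unchanged by sign changes of the rows, and $\|t^0-\mathbf 1\|_\infty\lesssim\varepsilon$.

(ii) $\mathcal G$ is a contraction of $\mathcal B=\{t\in\mathcal T:\|t-t^0\|\le\frac14\}$ into itself. Along $\vartheta=\vartheta(t)$, $t\in\mathcal B$,
$$s_j\asymp1,\qquad |\vartheta_j|+|\psi_j|\lesssim\kappa,\qquad |\Delta\vartheta_j|+|\Delta\psi_j|+|\Delta s_j^2|\lesssim n^{-1/2}B_j\|\Delta t\|. \tag{8}$$

Moreover, its fixed point $\hat t$ satisfies $\|\hat t-t^0\|=O_p(n^{-1/2}+\tau)$, and $\|t^0-\mathbf 1\|=O_p(n^{-1/2}+\sqrt n\,\tau)$.

**Lemma 2.** Let $m=0$. On $\mathcal E$, let $\tilde\lambda$ be the value of $\lambda$ at $(\hat t,\vartheta(\hat t))$, divided by its geometric mean. Off $\mathcal E$, let $\tilde\lambda=\mathbf 1$. A superscript $[l]$ means that $Y_l$ is replaced by $-Y_l$. Then $\tilde\lambda_j\asymp1$ and, uniformly in $j$,
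$$\mathbb E(\tilde\lambda_j-1)^2=o(1),\qquad \sum_l\mathbb E(\tilde\lambda_j-\tilde\lambda_j^{[l]})^2=o(1/n).$$

**Lemma 3.** If also Assumption 4(ii) holds and $\|\mu\|^2=O(f)$, then $T_{SUM}^{(m)}/\sigma_n=Q+\|\mu\|^2/(\sqrt2f)+o_p(1)$ and $\hat\sigma_n/\sigma_n\to1$ in probability.

**Lemma 4.** Let Assumption 4 hold and let $J\subset\{1,\dots,p\}$.

(i) Let $\xi_k=sG_j-r_k$ for $k=(j,s)\in J\times\{\pm1\}$, with arbitrary $r_k$, and let $\beta=\Lambda\sqrt{\log p}$. With probability at least $1-C/\Lambda$, $\log\sum_ke^{\beta\xi_k}\le\beta\max_k\xi_k+\log2$.

(ii) If $\log^2p\cdot\max_{j\in J}(\mathbf R^3)_{jj}=o(f^2)$, then, uniformly over bounded intervals $I_j$,
$$\mathbb P(Q_G\le x,\ G_j\in I_j\ \forall j\in J)-\Phi(x)\,\mathbb P(G_j\in I_j\ \forall j\in J)\to0.$$

**Lemma 5.** Let Assumptions 1–4 hold, $\log p=o(\sqrt n)$, and $M=\max_j|Z_j+\mu_j|/\hat s_j$. For arbitrary $\mu$, fixed $x$ and $0\le z\lesssim\sqrt{\log p}$,
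$$\mathbb P(Q\le x,\ M\le z)-\mathbb P(Q_G\le x,\ \|G+\mu\|_\infty\le z)\to0.$$

**Lemma 6.** Let Assumptions 3–5 hold and $\log p=o(n)$. Let $(S_j^2)$ be the diagonal of a Wishart$(n-1,\mathbf R)$ matrix independent of $G$. If $n\log(1+w)-c_p\to y$, then
$$\mathbb P(Q_G\le x,\ G_j^2\le wS_j^2\ \forall j)\to\Phi(x)F(y).$$

We apply Lemma 4(ii) to
$$J_0=\{j:(\mathbf R^3)_{jj}\log^2p\le\epsilon_pf^2\},$$
where $\epsilon_p\to0$ slowly. Since $\operatorname{tr}\mathbf R^3\le\|\mathbf R\|f^2\le p\tau f^2$, we have $|J_0^c|\le p\tau\log^2p/\epsilon_p=o(p)$. Under (3), $J_0$ contains the support of $\theta$.

### 5.2 Proof of main lemmas

#### 5.2.1 Proof of Lemma 1

*Step 1: the event.* Apply (4) and Markov's inequality with $r\asymp\ell$. With the required probability, for all $i\ne k$,
$$\big|\|Y_i\|^2-p\big|+|Y_i^\top Y_k|\lesssim\ell^2f,\quad |H_i^\top H_k|\lesssim\ell^4f,\quad \|H_i\|^2\lesssim\ell^4p,\quad \sum_jY_{ij}^2\mathbf 1\{|Y_{ij}|>C\ell\}\le\frac pn.$$
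Splitting the Gram matrices into diagonal and off-diagonal parts gives
$$\|H\|^2\lesssim np\,\ell^4(\tau+1/n),\qquad \|H\|+\|Y_a\|+\|Y_u\|\lesssim\eta\sqrt{np}.$$

Next use (T1) with $r\asymp L$, and the sub-Gaussian lower tail for sums of nonnegative variables. For all $j$ and $c\in\{a,u\}$,
$$-C\sqrt{L/n}\le\hat s_j^2-1\le C\big(\sqrt{L/n}+L^2/n\big),\qquad \|cY_{\cdot j}\|^2\lesssim n+\sqrt n\,L^2. \tag{9}$$
In the elliptical case the entries are sub-Gaussian, and Bernstein's inequality replaces $L^2$ by $L$. Under (2), therefore, $\frac34\le\hat s_j^2\le C$ and $\|cY_{\cdot j}\|\lesssim n^{3/4}$. All these events are invariant under sign changes of the rows.

*Step 2: known location.* Let $\vartheta=0$, $t\in\mathcal T$ and $z=H^\top t/n$. Then $s_j^2=1+z_j\asymp1$, and
$$p\rho_i=\|Y_i\|^2-\sum_jz_j-H_i^\top z+\sum_jY_{ij}^2z_j^2/s_j^2. \tag{10}$$
By Step 1, the first three terms equal $p(1+O(\varepsilon))$. The last is $O(\ell^2\|z\|^2+p/n)=O(p\varepsilon)$. Hence $\mathcal F(\cdot,0)$ maps $\mathcal T$ into $\mathcal T\cap\{\|t-\mathbf 1\|_\infty\lesssim\varepsilon\}$.

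By (5) and (6), $\|\Delta\rho\|\lesssim\sqrt{n/p}\,\|\Delta s^2\|\lesssim\eta\|\Delta t\|$. The map is thus a contraction, and it depends only on the $Y_{ij}^2$. This proves (i).

*Step 3: estimated location.* Condition on the rows up to sign, which fixes $t^0$. By (T2) and Bernstein's inequality, for $c\in\{a(t^0)^\gamma,ut^0\}$ and with the required probability,
$$\|Y^\top c\|_\infty\lesssim\sqrt{nL},\qquad \|Y^\top c\|_4\lesssim\sqrt{n\ell}\,p^{1/4}.$$
Here we use moments of order $L$ and $\ell$, respectively. This completes the definition of $\mathcal E$. Together with Step 1, it shows that for $t\in\mathcal B$ both $\vartheta(t)$ and $\psi$ lie in
$$\Theta=\{\vartheta:\|\vartheta\|_\infty\le C\kappa,\ \|\vartheta\|\le C\sqrt{p\ell/n}\}.$$

On $\mathcal B\times\Theta$, $s_j^2$ differs from its value at $\vartheta=0$ by $O(\kappa^2)$, and $u_i\|\vartheta\|=o(\sqrt p)$. So $s_j\asymp1$ and $\rho_i=1+o(1)$ uniformly. Using $\|u^2\|+\|b\|\lesssim\sqrt n$ in (5) and (6), we obtain
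$$\|\Delta\vartheta(t)\|+\|\Delta\psi\|\lesssim\eta\sqrt{p/n}\,\|\Delta t\|,\qquad |\Delta\bar u|\lesssim\|\Delta t\|/\sqrt n,$$
$$\|\Delta s^2\|\lesssim\eta\sqrt{p/n}\,\|\Delta t\|+\kappa\|\Delta\vartheta\|,\qquad \|\Delta\rho\|\lesssim\sqrt{n/p}\,\big(\|\Delta s^2\|+\eta\|\Delta\vartheta\|\big). \tag{11}$$
Therefore $\mathcal G$ is $C\eta$-Lipschitz on $\mathcal B$. The Cauchy–Schwarz inequality in a single column gives the last bound in (8).

Let $\vartheta^0=\vartheta(t^0)$, and let $\psi^0,\lambda^0$ be evaluated at $(t^0,0)$. Comparing $\vartheta=\vartheta^0$ with $\vartheta=0$ in (5) and (6),
$$\|\mathcal G(t^0)-t^0\|\lesssim\sqrt{n/p}\,\big(\|\vartheta^0\|_4^2+\|\psi^0\|_4^2\big)+p^{-1}\|Y_u(\lambda^0\vartheta^0)\|. \tag{12}$$
On $\mathcal E$ this is $O(\ell/\sqrt n+\eta\sqrt\ell)=o(1)$, which proves (ii). Also, $\|\hat t-t^0\|\le2\|\mathcal G(t^0)-t^0\|$.

*Step 4: stochastic orders.* Both $t^0$ and $\lambda^0$ are sign-invariant. Taking fourth moments gives $\|\vartheta^0\|_4^2+\|\psi^0\|_4^2=O_p(\sqrt p/n)$. Averaging over the signs,
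$$\mathbb E_\epsilon\|Y_u(\lambda^0\vartheta^0)\|^2\lesssim n^{-2}\|Y_u\operatorname{diag}(\lambda^0)Y_a^\top\|_F^2\lesssim n^{-2}\|Y_uY_u^\top\|_F\|Y_aY_a^\top\|_F.$$
By (4), $\mathbb E\|Y_cY_c^\top\|_F^2\lesssim n^2p^2(1/n+\tau^2)$ for $c\in\{a,u\}$. So (12) is $O_p(n^{-1/2}+\tau)$.

Finally, $\|t^0-\mathbf 1\|\lesssim\|\rho(\mathbf 1,0)-\mathbf 1\|$. At $t=\mathbf 1$ we have $\|z_j\|_{L^8}\lesssim n^{-1/2}$. Hence (4) and (10) bound each $\rho_i-1$ on $\mathcal E$ by $C(\tau+1/n)$ in $L^2$. ∎

#### 5.2.2 Proof of Lemma 2

On $\mathcal E$, $s_j^2/\hat s_j^2\to1$ uniformly, and $\mathbb E(\hat s_j^2-1)^2\lesssim1/n$. This gives the first claim.

On $\mathcal E\cap\mathcal E^{[l]}$, the two samples have the same $t^0$ and $\mathcal B$. Hold $t=\hat t$ fixed and flip row $l$. This moves $\vartheta$ and $\psi$ by multiples of $Y_l$, with coefficients $O((1+u_l)/n)$. It also changes the sign of the $l$th row of $Y_u$ in (6).

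Let $g=p^{-1}Y_u(\lambda\vartheta)$, evaluated before the flip, so that $\|g\|\lesssim\eta\sqrt\ell$. As in (11),
$$\|\hat t^{[l]}-\hat t\|\le2\|\mathcal G^{[l]}(\hat t)-\mathcal G(\hat t)\|\lesssim\kappa(1+u_l)/\sqrt n+|g_l|.$$
The squares of these bounds sum over $l$ to $O(\kappa^2+\eta^2\ell)=o(1)$. By (5) and (8),
$$|(s_j^{[l]})^2-s_j^2|\lesssim n^{-1/2}B_j\|\hat t^{[l]}-\hat t\|+\kappa(1+u_l)|Y_{lj}|/n.$$
Square, sum over $l$ and take expectations to get $o(1/n)$. The exceptional events add $O(n^{-9})$. The geometric mean changes by at most $Cp^{-1}\sum_j|\Delta s_j^2|$, so it obeys the same bound. ∎

#### 5.2.3 Proof of Lemma 3

For a pair $(i,k)$, take $\tilde\lambda$ from Lemma 2 for the sample without $i$ and $k$. It is independent of $Y_i$ and $Y_k$. Write $\langle y,y'\rangle=\sum_j\tilde\lambda_jy_jy_j'$ and $N(y)=\langle y,y\rangle/p$.

Let $\varphi$ be bounded, with two bounded derivatives, and equal to $s^{-\gamma}$ on a sufficiently large compact interval of $(0,\infty)$. We have $\|\theta\|^2\lesssim f/n$, so $\max_iu_i\|\theta\|=o(\sqrt p)$. With probability tending to one, $h_{ik}=p^{m-1}a_ia_kK_{ik}$ for all pairs, where
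$$K_{ik}=\varphi(N(Y_i+u_i\theta))\,\varphi(N(Y_k+u_k\theta))\,\langle Y_i+u_i\theta,Y_k+u_k\theta\rangle.$$
Let $\varphi_i=\varphi(N(Y_i))$ and $\varphi_i'=\varphi'(N(Y_i))$. Define $K^*_{ik}$ by
$$K_{ik}=K^0_{ik}+u_iK^1_{ik}+u_kK^1_{ki}+u_iu_k\|\theta\|^2+K^*_{ik},$$
$$K^0_{ik}=\varphi_i\varphi_k\langle Y_i,Y_k\rangle,\qquad K^1_{ik}=\varphi_k\big\{\varphi_i\langle\theta,Y_k\rangle+2p^{-1}\varphi_i'\langle\theta,Y_i\rangle\langle Y_i,Y_k\rangle\big\}.$$

In each fixed $L^r$, $\langle Y_i,Y_k\rangle$ is $O(f)$ and $\langle\theta,Y_i\rangle$ is $O(\varsigma)$, where $\varsigma^2=\|\mathbf R\|\|\theta\|^2=o(f^2/n)$. The increment of $\varphi$ caused by $u_i\theta$ is $O(u_i\|\theta\|/\sqrt p)$. After its linear term is removed, it is $O(u_i^2\|\theta\|^2/p)$.

Multiply out, and use Lemma 2 for the term containing $\langle\theta,\theta\rangle$. This gives
$$\|K^*_{ik}\|_{L^2}=o(1)\,(u_i+u_k)^2\|\theta\|^2.$$
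Hence $\sum a_ia_kK_{ik}^*=o_p(n^2\|\theta\|^2)=o_p(nf)$.

Now suppose that $\tilde\lambda$ is changed by a fixed vector $e$. By (4), the quantities $N(Y_i)$, $\langle Y_i,Y_k\rangle/f$ and $\langle\theta,Y_i\rangle/\varsigma$ change in $L^r$ by at most $C(\sum_j\pi_je_j^2)^{1/2}$. Here $\pi_j=1/p+(\mathbf R^2)_{jj}/f^2+\theta_j^2/\|\theta\|^2$, which has sum at most 3; terms involving $\theta$ are omitted if $\theta=0$.

Put $g^0_{ik}=K^0_{ik}-Y_i^\top Y_k$ and $D_lg=(g-g^{[l]})/2$. Hölder's inequality and Lemma 2 give
$$\|g^0_{ik}\|_{L^2}^2+n\sum_{l\ne i,k}\|D_lg^0_{ik}\|_{L^2}^2=o(f^2),\qquad \|K^1_{ik}\|_{L^2}^2+\sum_{l\ne i,k}\|D_lK^1_{ik}\|_{L^2}^2\lesssim\varsigma^2.$$

Attach independent random signs to the rows, and expand in the Walsh basis $\prod_{l\in S}\epsilon_l$. Then $\|D_lg\|_{L^2}^2$ is the squared mass of $g$ on the sets $S\ni l$.

The function $g^0_{ik}$ is odd in rows $i$ and $k$. So at most $|S|^2\lesssim1+n|S\setminus\{i,k\}|$ pairs contribute to a given $S$. The function $K^1_{ik}$ is odd in row $k$, so at most $n|S|$ pairs contribute. Applying the Cauchy–Schwarz inequality for each $S$,
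$$\Big\|\sum a_ia_kg^0_{ik}\Big\|_{L^2}^2=o(n^2f^2),\qquad \Big\|\sum b_ia_kK^1_{ik}\Big\|_{L^2}^2\lesssim n^3\varsigma^2=o(n^2f^2).$$
Thus
$$\sum_{i\neq k} a_ia_kK_{ik}=\sum_{i\neq k} a_ia_kY_i^\top Y_k+n^2\nu_{m-1}^2\|\theta\|^2+o_p(nf),$$
which is the first claim.

The same bounds give $\|K_{ik}-Y_i^\top Y_k\|_{L^2}=o(f)$ uniformly. The sum $\sum a_i^2a_k^2(Y_i^\top Y_k)^2$ has mean $(1+o(1))n^2\nu_{2m}^2f^2$ and variance $O(n^3f^4)$. This proves the second claim. ∎

#### 5.2.4 Proof of Lemma 4

(i) We use the standard Gaussian integration by parts for Gibbs weights. Let $\pi_k\propto e^{\beta\xi_k}$ be probability weights, and let $\mathbf C$ be the covariance matrix of $\xi$. Its off-diagonal entries are at most $\varrho$. Hence
$$C\sqrt{\log p}\ge\mathbb E\sum_k\pi_k(\xi_k+r_k)=\beta\,\mathbb E(1-\pi^\top\mathbf C\pi)\ge\beta(1-\varrho)\,\mathbb E\Big(1-\sum_k\pi_k^2\Big).$$
So $\max_k\pi_k\ge1/2$ with probability at least $1-C/\Lambda$, which is the claim.

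(ii) Let $\chi$ be a smooth function decreasing from 1 on $(-\infty,0]$ to 0 on $[1,\infty)$. Choose the $r_k$ so that the rectangle is $\{\max_k\xi_k\le0\}$, and put $\Psi=\chi(\log\sum_ke^{\beta\xi_k})$. By (i) and (T3), $\Psi$ is within $C/\Lambda$ of the indicator of the rectangle in $L^1$. Also, $\|\nabla\Psi\|_1\lesssim\beta$.

Let $g(t)=\mathbb Ee^{itQ_G}\Psi$. The identity $\mathbb E(\|G\|^2-p)h(G)=\mathbb E\,G^\top\mathbf R\nabla h(G)$ gives
$$g'(t)=-t\,\mathbb E\big[e^{itQ_G}\Psi\,G^\top\mathbf RG/f^2\big]+O\Big(\beta f^{-1}\,\mathbb E\max_{j\in J}|(\mathbf RG)_j|\Big).$$
By Assumption 4(ii), $G^\top\mathbf RG/f^2\to1$ in $L^2$. The last term is $o(1)$, because $(\mathbf RG)_j$ has variance $(\mathbf R^3)_{jj}$. Therefore $g(t)=e^{-t^2/2}g(0)+o(1)$. Let $\Lambda\to\infty$ and apply Lévy's continuity theorem along subsequences. ∎

#### 5.2.5 Proof of Lemma 5

We use Lindeberg replacement with a log-sum-exp function, as in Chatterjee (2005). For $k=(j,s,e)$ with $s=\pm1$ and $e\in\{0,1\}$, put
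$$\xi_k=s(Z_j+\mu_j)-z-ez(\hat s_j^2-1)/2.$$
Let $\beta=\Lambda\sqrt{\log p}$. Over a given set of indices, let $A_1=\log\sum e^{\beta\xi_k}$ and $A_2=\log\sum e^{2\beta\xi_k}$. Then $A_2-A_1\le\beta\max\xi_k\le A_1$.

By (9), on $\mathcal E$,
$$\min\{1,(1+\hat s_j^2)/2\}-CL/n\le\hat s_j\le(1+\hat s_j^2)/2.$$
Since $\beta zL/n\to0$, on $\mathcal E$ we have
$$\chi(A_1+2)\le\mathbf 1\{M\le z\}\le\chi(A_2-A_1). \tag{13}$$
Here the left side uses all indices, and the right side uses those with $e=1$.

Suppose that $\xi_k$ is replaced by $s(G_j+\mu_j)-z$. By Lemma 4(i) and (T3), both sides of (13) are then within $C/\Lambda$ of $\mathbf 1\{\|G+\mu\|_\infty\le z\}$ in $L^1$. Also, $Q_G$ is asymptotically normal. It therefore suffices to show that, for $h$ with four bounded derivatives, $\mathbb Eh(A_1,A_2,Q)$ changes by $o(1)$ when the rows are replaced by $N(0,\mathbf R)$ vectors and the terms in $\hat s_j^2-1$ are dropped.

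Replace one row at a time. Row $i$ adds $y_k=y'_k+y''_k$ to $\beta\xi_k$ and adds $q$ to $Q$, where
$$y_k'=\beta s\alpha_iY_{ij},\qquad y''_k=-\frac{e\beta z(Y_{ij}^2-1)}{2n},\qquad q=\frac{\sqrt2\,\alpha_i}{f}\,Y_i^\top\sum_{l\ne i}\alpha_lY_l.$$
Assumption 1 and the Kahane–Khintchine inequality give $\mathbb Eq^4\lesssim\alpha_i^4$.

Derivatives of $A_1$ and $A_2$ are cumulants under their Gibbs weights. Those of order at most four are therefore bounded by products of $L^4$ norms of the directions under these weights.

Expand to third order around the point with row $i$ removed, where the weights are independent of that row. The pair $(y',q)$ is linear in $Y_i$, and $y''$ is even and centered. So the first-order terms and all odd terms vanish in expectation. The second-order term in $(y',q)$ matches its Gaussian counterpart. The remaining terms are $O(\beta^4/n^2+\beta^4\alpha_i^2/n)$.

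For the remainder, let $\pi$ be either set of weights. Let $\pi_k(t)\propto\pi_ke^{ty_k}$ for $0\le t\le2$. Put $V_k=1+|Y_{ij}|$ and $\omega=\beta\alpha_i+\beta z/n=o(1)$. Then $-\omega V_k^2\le y_k\le\omega V_k$.

Let $\bar V=\sum_k\pi_kV_k^2$. Jensen's inequality gives $\sum_k\pi_ke^{ty_k}\ge e^{-2\omega\bar V}$. Separating the indices with $V_k\le\bar V$ from the others,
$$\sum_k\pi_k(t)y_k^4\le\omega^4\Big(\bar V^8+\sum_k\pi_kV_k^8e^{4\omega V_k}\Big).$$
The bracket has bounded expectation, because $\pi$ is independent of row $i$ and the $V_k$ are sub-exponential. The Gaussian row is handled in the same way, with $y''=0$. Summing over $i$, the total error is $O(\beta^4/n)=o(1)$. ∎

#### 5.2.6 Proof of Lemma 6

We have $w\to0$ and $nw\sim2\log p$. Also,
$$q:=(1+w)^{-(n-1)/2}\sim p^{-1}\sqrt{\log p}\,e^{-y/2}.$$
The variable $\sqrt nG_j/S_j$ has density proportional to $(1+s^2/n)^{-n/2}$, which gives $\mathbb P(G_j^2>wS_j^2)\lesssim1/p$. We may therefore discard $J_0^c$ and the exceptional rows of Assumption 5.

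Put $x_j=\sqrt wS_j$. Since $\log p=o(n)$, we have $x_j/\sqrt{2\log p}\to1$ uniformly, in probability. Given $(S_j)$, Lemma 4(ii) separates the factor $\Phi(x)$. It remains to evaluate $\mathbb P(|G_j|\le x_j\ \forall j\mid S)$.

By the normal comparison inequality (Berman, 1964), this probability differs from $\prod_j\{2\Phi(x_j)-1\}$ by at most
$$C\sum_{j<l}|\sigma_{jl}|\exp\Big\{-\frac{x_j^2+x_l^2}{2(1+|\sigma_{jl}|)}\Big\}. \tag{14}$$
This two-sided form follows by differentiating along $\mathbf I+s(\mathbf R-\mathbf I)$ and bounding the bivariate densities at the four corners.

The Wishart Laplace transform is
$$\mathbb Ee^{-t(S_j^2+S_l^2)/2}=\{(1+t+t\sigma_{jl})(1+t-t\sigma_{jl})\}^{-(n-1)/2}. \tag{15}$$
Take $t=w/(1+|\sigma_{jl}|)$ and use $1+cw\ge(1+w)^c$ for $0\le c\le1$. The exponential in (14) then has mean at most $q^{2/(1+|\sigma_{jl}|)}$. Pairs with $|\sigma_{jl}|<\delta_p$ contribute $O(p^2\tau q^2)=O(\tau\log p)$. The other pairs contribute at most $p^{1+o(1)}q^{2/(1+\varrho)}$. Both bounds tend to zero.

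By Mills' ratio, the product equals $\exp\{-(1+o_p(1))N/\sqrt{\pi\log p}\}$, where $N=\sum_je^{-x_j^2/2}$ has mean $(1+o(1))pq$. By (15) with $t=w$,
$$\mathbb Ee^{-(x_j^2+x_l^2)/2}\le q^2e^{nw^2\sigma_{jl}^2},\qquad nw^2=o(\log p).$$
The last exponential tends to one if $|\sigma_{jl}|<\delta_p$. It is $p^{o(1)}$ for the remaining $p^{1+o(1)}$ pairs, including those with $j=l$. Hence $N/(pq)\to1$ in probability, and the product tends to $F(y)$. ∎

### 5.3 Proof of main results

#### 5.3.1 Proof of Theorem 1 and Remark 2

Existence follows from Lemma 1. Now let $L=O(\sqrt n)$, so that $\|Z\|_\infty=O_p(\sqrt L)$ by Bernstein's inequality.

Write $\hat t^\gamma-\mathbf 1=((t^0)^\gamma-\mathbf 1)+(\hat t^\gamma-(t^0)^\gamma)$. Apply (T2) to the first part, and the Cauchy–Schwarz inequality with (9) to the second. This gives
$$n^{-1/2}\|Y_a^\top(\hat t^\gamma-\mathbf 1)\|_\infty=O_p(r_n),\qquad r_n=\varepsilon\sqrt L+(n^{-1/2}+\tau)(1+n^{-1/4}L). \tag{16}$$

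Lemma 1 gives $\|\hat t-\mathbf 1\|_\infty+\kappa^2=O_p(\varepsilon+n^{-1/2})$. Hence, uniformly in $j$,
$$\frac{s_j^2}{\hat s_j^2},\quad \frac{\sum_ib_i\hat t_i^\gamma}{n\nu_{m-1}},\quad \frac{\sum_ia_i^2\hat t_i^{-m}}{n\nu_{2m}}\quad\text{are all}\quad1+O_p(\varepsilon+n^{-1/2}). \tag{17}$$
The same is true of the geometric mean of the $s_j^2$, since $p^{-1}\sum_j|\hat s_j^2-1|=O_p(n^{-1/2})$.

By (9), replacing $\hat s_j$ by 1 costs $O_p(L/\sqrt n+L^{5/2}/n)$. Also, $R_i^mU_i=p^{(m-1)/2}a_i(\|Y_i\|^2/p)^{-\gamma}Y_i$. By (T2), inserting the factors $(\|Y_i\|^2/p)^{-\gamma}$ costs $O_p(\ell^2\tau\sqrt L)$. Since $r_n\lesssim L/\sqrt n+\tau L^7$, the representation follows.

For Remark 2, location 0 corresponds to $\vartheta=-\theta\in\Theta$. By (11), $\mathcal F(\cdot,-\theta)$ is $C\eta$-Lipschitz on $\mathcal B$ and moves $t^0$ by $O(\kappa\sqrt\tau)$. So it has a fixed point in $\mathcal B$.

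The second equation of (1) at location 0 scales the positive matrix $(X_{ij}^2)$ to constant row sums and constant column sums. Its solution is unique up to a scalar (Sinkhorn, 1967). The starting radii therefore correspond to this fixed point, and the iteration is $t\leftarrow\mathcal G(t)$ up to scale. ∎

#### 5.3.2 Proof of Theorem 2

Now $L=o(\sqrt n)$, so $r_n\sqrt L\to0$ and $(\varepsilon+n^{-1/2})L\to0$. Since $\|\mu\|_\infty\lesssim M+\|Z\|_\infty$, equations (7), (16) and (17) yield
$$\Xi^{1/2}=M\{1+o_p(1/L)\}+o_p(L^{-1/2}).$$
Each of the events $T_{MAX}^{(m)}\le y$ and $T_{LOG}^{(m)}\le y$ has the form $\Xi\le c_p+y+o(1)$. By Lemmas 3 and 5 and (T3), the joint probability is
$$\mathbb P\big(Q_G+\|\mu\|^2/(\sqrt2f)\le x,\ \|G+\mu\|_\infty^2\le c_p+y\big)+o(1).$$
Coordinates outside $J_0$ have $\mu_j=0$, so they affect it by $O(|J_0^c|/p)=o(1)$. Lemma 4(ii) completes the proof. ∎

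#### 5.3.3 Proof of Theorems 3 and 4

We may argue along subsequences. By Theorem 2, we may assume that $\log p>n^{1/3}$. Then $p^{-1/2}\le\tau\le n^{-8/3}$ for large $n$, so Lemma 1 gives $\|\hat t-\mathbf 1\|=O_p(n^{-1/2})$. By (7) and (8), uniformly in $j$,
$$|T_j(\hat t)-T_j(\mathbf 1)|\le O_p(n^{-1/2})\,B_j. \tag{18}$$

*Elliptical case.* If $W_i$ is spherical, couple it with a Gaussian vector in the same direction. The rows then change by factors $1+O_p(n^{-2})$, uniformly in $i$. This changes $T_j(\mathbf 1)$ by $O_p(n^{-3/2})$, $Q$ by $o_p(1)$, and $B_j$ by a bounded factor. In what follows we may thus take $Y$ to be Gaussian.

Write $Y_{\cdot j}=Z_j\alpha+S_j\omega_j$, with $\omega_j$ a unit vector orthogonal to $\alpha$. Then $Z$ and $(S_j)$ are distributed as $G$ and $(S_j)$ in Lemma 6. Each $\omega_j$ is uniform on its sphere and independent of $(Z_j,S_j)$. With probability tending to one, $|Z_j|\lesssim\sqrt L$ and $S_j\asymp\sqrt n$ for all $j$.

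Let $e=\alpha-u/(\alpha^\top u)$. Then
$$T_j(\mathbf 1)=\frac{\sqrt n\,Z_j}{\|S_j\omega_j+Z_je\|},\qquad \|e\|^2=\mathrm{ARE}_m-1+o(1).$$
If $m=-1$, then $e=0$ exactly. Otherwise we are in Theorem 4, where $L\asymp\sqrt n$. Dropping the cross term in the squared denominator then changes $T_j(\mathbf 1)$ by $O(L|e^\top\omega_j|/\sqrt n)=O(|e^\top\omega_j|)$.

Put $T_j^*=\sqrt nZ_j/S_j$ and $g(s)=s(1+\|e\|^2s^2/n)^{-1/2}$. In both situations, (18) becomes
$$\big||T_j(\hat t)|-g(|T_j^*|)\big|\le O_p(n^{-1/2})\,B(\omega_j),$$
where
$$B(\omega)=1+\sqrt n\|\omega\|_4^2+\|a\omega\|+\|u\omega\|+\sqrt n|e^\top\omega|.$$

The functions $n^{1/4}\|\omega\|_4$, $\|a\omega\|$ and $\|u\omega\|$ have bounded means and Lipschitz constants $O(n^{1/4})$. The function $\sqrt n|e^\top\omega|$ has bounded mean and Lipschitz constant $O(\sqrt n)$. Concentration on the sphere therefore gives $\mathbb Ee^{B(\omega_j)}\lesssim1$.

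The event $T^{(m)}_{LOG}\le y$ is $\max_j|T_j(\hat t)|\le z$, where $n\log(1+z^2/n)=c_p+y$. Let $z_*=g^{-1}(z)$, so that $z_*^2=z^2/(1-\|e\|^2z^2/n)$. Then $n\log(1+z_*^2/n)-c_p$ equals $y$ in Theorem 3, and it tends to $y+4c^2(\mathrm{ARE}_m-1)$ in Theorem 4.

On the relevant range, $g'\ge1/2$. Outside an event whose probability is small for large $\Lambda$, our event and $\{\max_j|T_j^*|\le z_*\}$ can differ only if, for some $j$,
$$\big||T_j^*|-z_*\big|\le\Lambda B(\omega_j)/\sqrt n.$$
The density of $|T_j^*|$ at $s$ is at most $C(z_*/p)e^{z_*|s-z_*|}$, and $T_j^*$ is independent of $\omega_j$. A union bound shows that this event has probability at most
$$C\Lambda\frac{z_*}{\sqrt n}\,\mathbb E\big[B(\omega_1)\,e^{\Lambda z_*B(\omega_1)/\sqrt n}\big].$$
This tends to zero, because $z_*^2\sim2\log p=o(n)$. Lemmas 3 and 6 now prove Theorem 3 and Theorem 4(i).

*Random signs.* Here $B_j\lesssim1$ and $T_j(\mathbf 1)^2=Z_j^2/(1-Z_j^2/n)$. So (18) gives
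$$T^{(m)}_{LOG}+c_p=-n\log\big(1-\|Z\|_\infty^2/n\big)+o_p(1).$$
For $z\asymp\sqrt n$, Cramér's theorem (Petrov, 1975, Chapter VIII) gives
$$\mathbb P(Z_j^2>z)\sim\sqrt{2/(\pi z)}\,\exp\{-z/2-z^2/(12n)\}.$$
The coordinates are independent, so $\mathbb P(\|Z\|_\infty^2-c_p\le y)\to F(y+2c^2/3)$. It follows that $T^{(m)}_{LOG}=\|Z\|_\infty^2-c_p+2c^2+o_p(1)$, which proves (ii).

In both cases $\Xi/\sqrt n\to2c$ in probability. Hence
$$T^{(m)}_{MAX}-T^{(m)}_{LOG}=\frac{\Xi^2}{2n}-\frac{\Xi}{\sqrt n}+o_p(1)=2c^2-2c+o_p(1).\qquad∎$$
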